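# An analogy theorem in Hoare logic with optimal observable preconditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The analogy theorem transfers properties of a model between data domains whose Wasserstein distance is small. That distance is unknown in practice. Estimating it from $n$ observations in high dimension $d$ produces an error of order $n^{-1/d}$, so the theorem cannot be applied when the radius of analogy is smaller than this.

This paper proves an analogy theorem whose preconditions are computed from the samples and can be met at polynomially smaller radii. Suppose that the domains are at $W_p$-distance at most $a$, that the sample sizes are $n\le m$, and that $d\ge p(p+2)$. Put $q=\min(p,2)$. Up to logarithmic factors, the smallest radius at which analogy can be certified is

$$\max\Big\{n^{-\frac1{2p}},\ n^{-\frac2d},\ (n\sqrt m)^{-\frac1d},\ a,\ \big(a^q/m\big)^{\frac1{d+q}},\ \big(a^p/n^{1-p/d}\big)^{\frac1d}\Big\}.$$

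One statistic attains this radius for all $a$, all programs and all predicates simultaneously. A matching lower bound holds for every procedure. The result also determines the rate of tolerant testing in the Wasserstein metric.

## 1. Introduction

Nikitin [1] expressed the transfer of knowledge between models by Hoare triples [2]. His main statement is as follows. If predicates $F$ and $L$ agree within distance $\varepsilon$ of a reference state $s_0$, and a program $S$ moves each state by at most $\gamma$, then

$$\{D(s,s_0)\le\varepsilon-\gamma\}\ S\ \{F\leftrightarrow L\}.$$

Two companion triples concern distant states and pairs of nearby states. In applications the states are distributions and $D$ is the Wasserstein metric $W_p$. The preconditions must therefore be established from samples. Three approaches are available.

The first, taken in [1, Section 2.4], uses the distance between the empirical measures. Its error has order $n^{-1/d}$ for $d>2p$ [3], and no estimator has worst-case error of smaller order than $(n\log n)^{-1/d}$ [4]. Faster rates hold for $p>1$ when the domains are separated [5, 6]. They do not help to certify a radius below $n^{-1/d}$.

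The second approach tests whether the two distributions are equal [7–9]. Such tests reach smaller radii, for example about $n^{-3/(2d)}$ for $W_1$ with equal sample sizes [7]. Their null hypothesis is that the domains coincide, whereas transfer concerns domains that differ.

The third approach is tolerant testing, which separates "close" from "far". For total variation on finite sets, Canonne, Jain, Kamath and Li [10] found its sample complexity up to a logarithmic factor. Other notions of tolerance are studied in [11, 12]. The work [10] is the closest to the present one, and for $p=1$ it can be applied after discretization. Section 4 shows that this loses a power of $n$ when the reference is known. To our knowledge, the optimal tolerance in the Wasserstein metric has not been determined before.

The aim of this paper is to determine it, and so to obtain an analogy theorem with observable preconditions that are optimal up to logarithmic factors.

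## 2. Materials and methods

### 2.1. States, programs and guards

States are probability measures on $[0,1]^d$, and $D=W_p$ for the Euclidean distance. We observe $n$ independent points from the target state $P$ and, independently, $m$ from the reference state $Q=s_0$. Since $D$ is symmetric, we assume $m\ge n$. The value $m=\infty$ means that $Q$ is known. Without arguments, $D$ means $D(P,Q)$.

The conditions on the predicates are, for all states,

$$D(s,Q)\le\varepsilon\ \to\ (F(s)\leftrightarrow L(s)),\tag{U1}$$

$$D(s,Q)>\varepsilon\wedge F(s)\ \to\ \neg L(s),\tag{U2}$$

$$D(s_1,s_2)<\delta\ \to\ \mathrm{Rel}(s_1,s_2).\tag{U3}$$

The program may be nondeterministic. The conditions on each possible output $s'$ from an input $s$ are

$$D(s,s')\le\gamma,\tag{C1}$$

$$F(s)\to F(s').\tag{C2}$$

There are two changes to the predicate conditions of [1]. There, (U2) only asserts that one violating state exists, and a further assumption is added during the proof. We use the universal form instead. Also, [1] takes $\mathrm{Rel}(s_1,s_2)$ to be $F(s_1)\leftrightarrow F(s_2)$. On a connected state space this forces $F$ to be constant, so we allow any relation.

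A *guard* is a possibly randomized test of the samples that replaces the distance condition in a triple. It may depend on $\varepsilon,\delta,\gamma$. It is *sound at level $\alpha$* if, for all $P,Q$ and all admissible predicates and programs, the probability that the precondition holds and the postcondition can fail is at most $\alpha$.

### 2.2. Formulation of the theorem

Put $\ell=\log n$, $g=n^{-1/d}$, $q=\min(p,2)$, and

$$\rho_0=\max\big\{n^{-1/(2p)},\ n^{-2/d},\ (n\sqrt m)^{-1/d}\big\},$$

$$\Psi(a)=\max\Big\{\rho_0,\ a,\ \big(a^q/m\big)^{1/(d+q)},\ \big(a^pn^{p/d-1}\big)^{1/d}\Big\}.\tag{1}$$

**Analogy theorem.** *Fix $p\ge1$, $d\ge p(p+2)$ and $0<\alpha<1/2$. There are constants $C,n_0$ such that, for $n_0\le n\le m\le\infty$, there are randomized statistics $D_-,D_+$ with the following properties.*

*1. Validity. For all $P,Q$ there is an event of probability at least $1-\alpha$ on which*

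$$\{D_+\le\varepsilon-\gamma\}\ S\ \{F(P')\leftrightarrow L(P')\},\tag{T1}$$

$$\{D_->\varepsilon+\gamma\ \wedge\ F(P)\}\ S\ \{\neg L(P')\},\tag{T2}$$

$$\{D_+<\delta-2\gamma\}\ S\ \{\mathrm{Rel}(P',Q')\}\tag{T3}$$

*hold simultaneously for all $\varepsilon,\delta,\gamma$, all predicates, and all programs satisfying (C1). Here (T1) assumes (U1), (T2) assumes (U2) and (C2), and (T3) assumes (U3).*

*2. Sufficiency. On the same event $|D_\pm-D|\le Cg$, and the three guards hold whenever, respectively,*

$$\ell^C\Psi(D)\le\varepsilon-\gamma,\qquad D>\ell^C\Psi(\varepsilon+\gamma),\qquad \ell^C\Psi(D)<\delta-2\gamma.$$

*3. Necessity. Consider any guard that is sound at level $\alpha$. If it is a guard for (T1) and accepts every pair with $D\le a$, where $0\le a\le1$, with probability at least $1-\alpha$, then $\varepsilon>\ell^{-C}\Psi(a)$. The same holds for (T3) with $\delta$ in place of $\varepsilon$. If it is a guard for (T2) with $\varepsilon\le1$ and accepts every pair with $D>b$ with probability at least $1-\alpha$, then $b>\ell^{-C}\Psi(\varepsilon)$.*

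Parts 2 and 3 match up to powers of $\log n$ when $\gamma\le\min(\varepsilon/2,\delta/4)$. As $n\to\infty$, the statistics converge to $D$, which recovers the preconditions of [1].

The theorem rests on two propositions, proved in Section 3 under the same assumptions.

**Proposition 1.** *There is a finite statistic $D_+$ such that, for all $P,Q$, with probability at least $1-\alpha$,*

$$D\le D_+\le\Phi(D),\qquad\text{where }\ \Phi(a)=\min\{\ell^C\Psi(a),\ a+Cg\}.$$

**Proposition 2.** *For $0\le a\le1$, no test distinguishes $D\le a$ from $D>\ell^{-C}\Psi(a)$ with both error probabilities uniformly at most $\alpha$.*

**Proof of the analogy theorem.** The function $\Phi$ is continuous, nondecreasing and unbounded. Let $D_-$ be the least $a\ge0$ with $D_+\le\Phi(a)$. On the event of Proposition 1,

$$D_-\le D\le D_+\le\Phi(D_-)\le\Phi(D).$$

This gives part 2. By (C1) and the triangle inequality,

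$$D_--\gamma\le D(P',Q)\le D_++\gamma,\qquad D(P',Q')\le D_++2\gamma.$$

Together with (U1)–(U3) and (C2), this gives part 1.

For part 3, take the identity program, $F\equiv\text{true}$, $L(s)=[D(s,Q)\le\varepsilon]$ and $\mathrm{Rel}(s_1,s_2)=[D(s_1,s_2)<\delta]$. A sound guard must accept with probability at most $\alpha$ when $D>\varepsilon$ for (T1), when $D\le\varepsilon$ for (T2), and when $D\ge\delta$ for (T3). A guard violating part 3 would therefore contradict Proposition 2. ∎

We write $A\lesssim B$ for $A\le CB$ and $A\preceq B$ for $A\le\ell^CB$. Constants depend only on $p,d,\alpha$, and $n$ is large.

The function $\Psi$ is the same for all $m\ge n^2$. Indeed, $(n\sqrt m)^{-1/d}\le n^{-2/d}$ in that range, and the third term of (1) is a weighted geometric mean of $a$ and $m^{-1/d}\le n^{-2/d}$. For Proposition 1 we may therefore assume $m\le n^2$, discarding or simulating reference points as needed.

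### 2.3. Evaluating the metric by smooth histograms

Let $\nu=\lceil p\rceil$, and let $\varphi$ be the $(\nu+1)$-fold convolution of the indicator of $[0,1]$. This B-spline satisfies

$$\sum_{j\in\mathbb Z}\varphi(t-j)=1,\qquad \varphi(t)=2^{-\nu}\sum_j\binom{\nu+1}{j}\varphi(2t-j).\tag{2}$$

It is Lipschitz, positive inside its support, and vanishes to order $\nu$ at the endpoints. Hence $\varphi^{1/p}$ is Lipschitz.

For a dyadic scale $h\le1$ and $u\in h\mathbb Z^d$, put $\varphi_u(z)=\prod_i\varphi((z_i-u_i)/h)$. We keep the $O(h^{-d})$ indices for which $\varphi_u$ is not identically zero on the cube.

To *round* $z$ at scale $h$ is to choose $u$ with probability $\varphi_u(z)$. This moves $z$ by at most $c_0h$, where $c_0=(\nu+1)\sqrt d$. The even coefficients in (2) sum to one, as do the odd ones. So rounding at scale $2h$ can be obtained from rounding at scale $h$ by a fixed Markov kernel.

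Let $P_h=(x_u)$ and $Q_h=(y_u)$ be the rounded laws. Put

$$\Delta_u=x_u-y_u,\qquad w_u=x_u+y_u,\qquad T_h=\sum_u|\Delta_u|.$$

The next lemma adapts the usual dyadic coupling [3] to these histograms. That smoothing turns a transport bound into a Hellinger-type bound is known for heat flows [13].

**Lemma 1.** *Let $a=D(P,Q)$. For dyadic $h_0\le H\le1$,*

$$a^p\lesssim h_0^p+\sum_{h_0\le h\le H}h^pT_h+W_p^p(P_H,Q_H),\tag{3}$$

*where the sum is over dyadic $h$. Conversely, with $0/0=0$,*

$$T_h\lesssim \frac ah,\qquad \sum_u\frac{\Delta_u^2}{w_u}\lesssim\Big(\frac ah\Big)^q,\qquad W_p^p(P_H,Q_H)\lesssim a^p+aH^{p-1}.\tag{4}$$

**Proof.** Successive rounding gives Markov chains $X,Z_{h_0},\dots,Z_H$ and $Y,Z'_{h_0},\dots,Z'_H$, with $X\sim P$ and $Y\sim Q$. Couple them backwards. Start with an optimal coupling at scale $H$, and at each finer scale couple the two conditional laws maximally. Finally draw $X,Y$ from their conditional laws.

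The laws of $(Z_h,Z_{2h})$ and $(Z'_h,Z'_{2h})$ are at $\ell_1$-distance $T_h$, because the forward kernels agree. Consequently

$$\Pr(Z_{2h}=Z'_{2h},\,Z_h\ne Z'_h)\le\tfrac12\sum_u\min(P_{2h}(u),Q_{2h}(u))\,\|P_h(\cdot|u)-Q_h(\cdot|u)\|_1\le\tfrac12(T_h+T_{2h})\le T_h.$$

On this event $|X-Y|\le4c_0h$. If the chains agree at every scale, then $|X-Y|\le2c_0h_0$. If they differ at scale $H$, then $|X-Y|\le(1+2c_0)|Z_H-Z'_H|$. This proves (3).

Now let $(X,Y)$ be an optimal coupling of $P,Q$. Only boundedly many $\varphi_u$ are nonzero at any point, so Minkowski's inequality gives

$$\sum_u|x_u^{1/p}-y_u^{1/p}|^p\le\mathbb E\sum_u|\varphi_u^{1/p}(X)-\varphi_u^{1/p}(Y)|^p\lesssim(a/h)^p.$$

Since $|\Delta_u|\le p\,w_u^{1-1/p}|x_u^{1/p}-y_u^{1/p}|$, we get $\sum_uw_u|\Delta_u/w_u|^p\lesssim(a/h)^p$. The first two bounds in (4) follow from Hölder's inequality, $\sum w_u=2$ and $|\Delta_u|\le w_u$.

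The roundings of two points at distance $t$ can be coupled to differ with probability $\lesssim\min(1,t/H)$. The expected cost is then $\lesssim t^p+tH^{p-1}$. Averaging over $(X,Y)$ proves the last bound. ∎

### 2.4. Weights that use the geometry

We will estimate a weighted sum of the $\Delta_u^2$. Taking the weights from the larger sample is the flattening idea of [14, 15]. Here the weight of a cell also records reference mass far outside that cell. The reason is that an accumulation of target mass is expensive in $W_p$ when there is little reference mass nearby.

For $\rho_0\le h\le1$, put

$$\bar h=\max(h,m^{-1/d}),\qquad k=\bar h^{-d},\qquad v_u=\int\Big(1+\frac{|z-u|}{\bar h}\Big)^{-d}dQ(z)+\frac{\ell^2}{k}.$$

Then, for $\lambda\ge1$,

$$y_u\lesssim v_u,\qquad \frac1{v_u}\le k,\qquad \sum_uv_u\preceq\frac{h^{-d}}k,\qquad Q\{|z-u|\le\lambda\bar h\}\le(2\lambda)^dv_u.\tag{5}$$

For the third bound, split the grid into $O(\ell)$ dyadic shells around $z$. Each contributes $O((\bar h/h)^d)$. The other bounds are immediate.

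**Lemma 2.** *Let $a=D(P,Q)$ and $\beta=\ell^2/n$. If $\Delta_u^2\lesssim\beta w_u$ for all $u$ in a set $I$, then*

$$\sum_{u\in I}\frac{\Delta_u^2}{v_u}\preceq\min\Big\{\Big(\frac ah\Big)^q,\ \frac ah\Big(\frac gh\Big)^{d/2}\Big\}+k\,a^pn^{p/d-1}.\tag{6}$$

**Proof.** Fix a large constant $C_1$. If $u\in I$ and $x_u\le C_1v_u$, then $w_u\lesssim v_u$. Hence

$$\frac{\Delta_u^2}{v_u}\lesssim\frac{\Delta_u^2}{w_u}\qquad\text{and}\qquad \frac{\Delta_u^2}{v_u}\lesssim|\Delta_u|\sqrt{\beta/v_u}\le|\Delta_u|\sqrt{\beta h^{-d}}.$$

By (4), these indices contribute at most the first term of (6).

Suppose that $u\in I$ and $x_u>C_1v_u$. Then $y_u\le x_u/2$, so $x_u^2\lesssim\beta x_u$, that is, $x_u\lesssim\beta$. Put $\lambda=\frac12(x_u/(2v_u))^{1/d}$, which is at least $2c_0$ for large $C_1$. By (5), an optimal coupling $(X,Y)$ satisfies

$$\mathbb E\big[\varphi_u(X)\mathbf 1\{|Y-u|>\lambda\bar h\}\big]\ge x_u/2.$$

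Where the integrand is nonzero, $|X-Y|\ge\lambda\bar h/2$. Thus

$$c_u:=\mathbb E\big[\varphi_u(X)|X-Y|^p\big]\gtrsim x_u(x_u/v_u)^{p/d}k^{-p/d}.$$

It follows that

$$\frac{\Delta_u^2}{v_u}\le\frac{x_u^2}{v_u}\lesssim c_uk^{p/d}(x_u/v_u)^{1-p/d}\lesssim c_u\,k\,\beta^{1-p/d}.$$

Since $\sum_uc_u=a^p$, this gives the second term. ∎

## 3. Results

### 3.1. Construction of the guard: proof of Proposition 1

Write $a=D(P,Q)$. We use the $O(\ell)$ dyadic scales in $[\rho_0,1]$. Together they contain $O(n^2)$ grid points.

**Step 1: visible differences.** From the first half of each sample, form the empirical versions $\hat\Delta_u,\hat w_u,\hat v_u$. Let $e(w)=\sqrt{\beta w}+\beta$. All the integrands lie in $[0,1]$, and $mv_u\ge\ell^2$. By Bernstein's inequality, outside an event of probability $O(n^2e^{-c\ell^2})$, all scales and indices satisfy

$$|\hat\Delta_u-\Delta_u|\le e(w_u),\qquad|\hat w_u-w_u|\le e(w_u),\qquad v_u/2\le\hat v_u\le2v_u.$$

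Condition on first halves for which these bounds hold. Since $e(w)\le(w+3\beta)/2$, the numbers $e(w_u)$ and $e(\hat w_u)$ differ by a factor of at most 3. Set

$$I=\{u:|\hat\Delta_u|\le6e(\hat w_u)\}.$$

Outside $I$ we have $|\hat\Delta_u|/2\le|\Delta_u|\le2|\hat\Delta_u|$. Inside $I$ we have $|\Delta_u|\le\min(w_u,19e(w_u))$. Therefore $\Delta_u^2\lesssim\beta w_u$ on $I$, and Lemma 2 applies.

**Step 2: the remaining differences.** From each second half, take two disjoint batches with independent Poisson sizes of mean $n'=n/8$. There are enough points except with probability $e^{-cn}$. We analyse an unlimited supply, and set the statistic $U$ below to $\infty$ in the exceptional case.

Round the batches at scale $h$. The counts $N_u^1,N_u^2$ from $P$ and $M_u^1,M_u^2$ from $Q$ are independent Poisson variables. Define

$$\hat\chi=\sum_{u\in I}\frac{(N_u^1-M_u^1)(N_u^2-M_u^2)}{n'^2\,\hat v_u},\qquad \chi=\mathbb E\hat\chi=\sum_{u\in I}\frac{\Delta_u^2}{\hat v_u}.$$

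Using $\Delta_u^2\lesssim\beta w_u$, then $w_u\le2y_u+|\Delta_u|$, and then (5), we get

$$\operatorname{Var}\hat\chi=\sum_{u\in I}\frac{2\Delta_u^2w_u/n'+w_u^2/n'^2}{\hat v_u^2}\preceq\frac1{n^2}\sum_{u\in I}\frac{y_u^2+\Delta_u^2}{v_u^2}\lesssim\frac{k(1+\chi)}{n^2}.$$

Put $\vartheta=\sqrt k/n$, which is at most 1 because $k\le m\le n^2$. For a suitable $C_2$, Chebyshev's inequality gives $|\hat\chi-\chi|\le\chi/2+\ell^{C_2}\vartheta$ with probability at least $1-\ell^{-2}$. Set

$$\hat T_h=2\sum_{u\notin I}|\hat\Delta_u|+\Big(2(\hat\chi+\ell^{C_2}\vartheta)_+\sum_u\hat v_u\Big)^{1/2}.$$

By Cauchy–Schwarz and (5), with probability $1-o(1)$ we have at every scale

$$T_h\le\hat T_h\preceq T_h+\big(h^{-d}k^{-1}(\chi+\vartheta)\big)^{1/2}.\tag{7}$$

**Step 3: the coarse scale.** We use the dyadic inequality [3, Lemma 5]. For probability measures on a fixed cube,

$$W_p^p(\mu,\mu')\lesssim\sum_{j\ge1}2^{-jp}\sum_A|\mu(A)-\mu'(A)|,\tag{8}$$

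where $A$ runs over the dyadic subcubes of generation $j$.

For a law with at most $N$ atoms and its empirical measure on at least $n$ points, the inner sum has mean at most $\sqrt{\min(2^{jd},N)/n}$. Since $d>2p$, the empirical versions of $P_H$ and $Q_H$ have expected $W_p^p$-error

$$\lesssim\eta_H:=H^{p-d/2}n^{-1/2}.$$

Let $\hat W_H$ be the distance between these empirical versions. By Markov's inequality, with probability $1-O(1/\ell)$,

$$|\hat W_H-W_p(P_H,Q_H)|^p\le\ell^2\eta_H\quad\text{at every scale }H.\tag{9}$$

**Step 4: the statistic.** Define $U$ by

$$U^p=C_3\min_{\rho_0\le h_0\le H\le1}\Big\{h_0^p+\sum_{h_0\le h\le H}h^p\hat T_h+\hat W_H^p+\ell^2\eta_H\Big\},\tag{10}$$

with all scales dyadic. For large $C_3$, inequalities (3), (7) and (9) imply $U\ge a$.

Let $\hat W$ be the distance between the unrounded empirical measures. For an arbitrary law, the inner sum in (8) has mean at most $\min(2,2^{jd/2}n^{-1/2})$. Hence $|\hat W-a|\le C_4g$ with probability at least $1-\alpha/2$. Put

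$$D_+=\min(U,\ \hat W+C_4g).$$

All the preceding events hold together with probability at least $1-\alpha$. On them, $a\le D_+\le a+2C_4g$. If $a>g$, this already gives $D_+\lesssim\Psi(a)$.

**Step 5: the case $a\le g$.** Put $r=\Psi(a)\le g$ and $\tau=r/g$. By (1),

$$a\le r,\qquad a\le g\tau^{d/p},\qquad a^q\le mr^{d+q}.\tag{11}$$

The number $H_0=g\tau^{-2p/(d-2p)}$ satisfies $\eta_{H_0}=r^p$. It lies in $[g,1]$, because $\tau\le1$ and $r^p\ge n^{-1/2}$. In (10), take $h_0$ and $H$ to be $r$ and $H_0$ rounded up to dyadic numbers.

The assumption on $d$ gives $d/p\ge p+2$ and $2p(p-1)/(d-2p)<2$. Therefore

$$aH^{p-1}\lesssim g^p\tau^{d/p-2p(p-1)/(d-2p)}\le r^p.\tag{12}$$

By (4) and (9), it follows that $\hat W_H^p\preceq r^p$, and that $h^pT_h\lesssim r^p$ for $h\le H$. In view of (7), it remains to show that

$$h^{2p-d}k^{-1}(\chi+\vartheta)\preceq r^{2p}\qquad(r\le h\le H).$$

The contribution of $\vartheta$ is

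$$\max\Big\{\frac{h^{2p-d}}{n\sqrt m},\ \frac{h^{2p-d/2}}n\Big\}\le\max\Big\{\frac{r^{2p-d}}{n\sqrt m},\ \frac{r^{2p-d/2}}n,\ \frac1n\Big\}\le r^{2p},$$

because $r\ge\rho_0$. The second term of (6) contributes $h^{2p-d}a^pn^{p/d-1}\le r^{2p}$, by (1).

Consider the first term of (6). If $k=m$, it contributes at most $h^{2p-d-q}a^q/m\le r^{2p}$. Otherwise $k=h^{-d}$, and there are three cases.

- If $p\ge2$, it contributes at most $(ah^{p-1})^2\lesssim r^{2p}$, by (12).
- If $p<2$ and $h\le g$, it contributes at most $(ag)^p\le g^{2p}\tau^d\le r^{2p}$.
- If $p<2$ and $g\le h\le H$, it contributes at most $ah^{2p-1}(g/h)^{d/2}$, which is largest at an endpoint. At $g$ it is at most $g^{2p}\tau^{d/p}\le r^{2p}$, since $d/p\ge p+2\ge2p$. At $H$ it equals $aH^{p-1}\eta_H\lesssim r^{2p}$.

Summing over the $O(\ell)$ scales gives $U\preceq r$. ∎

### 3.2. Optimality of the guard: proof of Proposition 2

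It suffices to treat whichever term of (1) is largest. If that term is $a$, a pair at distance exactly $a$ belongs to both hypotheses.

For each other term we construct two priors on $(P,Q)$ whose sample laws are at total variation distance $o(1)$. With probability $1-o(1)$, the first prior has $D\le a$, and the second has $D$ at least that term divided by a power of $\ell$. The two worst-case errors of any test then sum to at least $1-o(1)>2\alpha$. All estimates are uniform in $a$ and $m$.

The terms involving $m$ need to be treated only for $m\le n^2$. For the other terms $Q$ will be fixed, so those constructions also cover a known reference.

We use the standard duality between polynomial inequalities and moment matching [16, 17]. Put $J=\lceil\ell\rceil$.

**Lemma 3.** *Let $\mu_0,\mu_1$ be finitely supported probability measures on a Euclidean space, and let $\Omega$ be a nonempty compact set. Suppose that $|\int f\,d(\mu_1-\mu_0)|\le\kappa\sup_\Omega|f|$ for all polynomials of degree at most $J$. Then there are $0\le\kappa'\le\kappa$ and probability measures $\omega_0,\omega_1$ on $\Omega$ such that the probability measures $\mu_i'=(1-\kappa')\mu_i+\kappa'\omega_i$ have equal moments up to degree $J$.*

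**Proof.** By the Hahn–Banach and Riesz theorems, the functional is represented by a signed measure $\omega$ on $\Omega$ of norm at most $\kappa$. Its total mass is zero. The measures $\mu_0+\omega^+$ and $\mu_1+\omega^-$ have equal moments. Normalize them. ∎

We also use the Markov polynomial inequality: on an interval of length at least 1, a polynomial of degree at most $J$ satisfies $\sup|f'|\le2J^2\sup|f|$.

**The common scheme.** Let $B$ and $R\ge64J^8$ be $d$-th powers of integers. Divide the cube into $B$ equal cubic blocks, and each block into $R$ cubic cells of side $h=(BR)^{-1/d}$. Put $\theta=1/R$.

In a block with parameters $\xi_1,\dots,\xi_{R-1}\in[0,1]$, give cell $i<R$ the stick-breaking mass

$$B^{-1}\xi_i\prod_{j<i}(1-\xi_j).\tag{13}$$

Give the remainder of $1/B$ to cell $R$. The two priors draw the cell parameters independently from $\mu_0'$ and from $\mu_1'$, respectively.

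Suppose that $N\le\min(B,2n^2)$ observations depend on the parameters. Their block labels are uniform and independent of the parameters. Some block contains more than $J$ of them with probability at most $N/(J+1)!=o(1)$.

In both constructions below, the likelihood of one observation is affine in the parameters of each cell. So, given labels with at most $J$ observations per block, the joint likelihood has degree at most $J$ in the parameters of each cell. Its mean is then the same under both priors. Hence the sample laws are at distance $o(1)$.

**The fourth term of (1).** This term equals $g(a/g)^{p/d}$, and we may assume $0<a\le g$. Take $n\le B\lesssim n$ and put the masses (13) at the cell centres. Let $Q$ be the measure with every $\xi_i=\theta$. For $P$, use

$$\mu_0=\delta_\theta,\qquad\mu_1=\tfrac12(\delta_0+\delta_{2\theta}),\qquad\Omega=[0,1].$$

Taylor's formula and two applications of the Markov inequality permit $\kappa=2J^4\theta^2$.

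Under the first prior, $P$ differs from $Q$ in a given block with probability at most $R\kappa$. The two measures give the block equal mass, and its diameter is $O(g)$. Thus $\mathbb ED^p\lesssim J^4g^p/R$, and $D^p\le\ell^5g^p/R$ with probability $1-o(1)$.

Under the second prior, each cell $i<R$ has $\xi_i=0$ independently with probability at least $1/3$. Such a cell has no $P$-mass and has $Q$-mass at least $1/(eBR)$. A fixed fraction of $Q$ must therefore move by at least $h$, so $D\gtrsim h$ with probability $1-o(1)$.

Choose $R$ of order $\ell^9(g/a)^p$. Then $D\le a$ under the first prior, and $D\succeq g(a/g)^{p/d}$ under the second.

**The third term of (1).** Put $G=m^{-1/d}$. We may assume $0<a\le G$. Take $2m\le B\lesssim m$.

Each cell $i<R$ now has a parameter $(\xi,t)$ with $|t|\le\xi\le1$. Both $P$ and $Q$ have the cell masses (13), and $Q$ is uniform within each cell. The density of $P$ relative to $Q$ is $1+t/\xi$ on the left half of the cell and $1-t/\xi$ on the right half. On cell $R$ we set $P=Q$. Use

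$$\mu_0=\delta_{(\theta,0)},\qquad\mu_1=\tfrac12\big(\delta_{(\theta,\theta)}+\delta_{(\theta,-\theta)}\big),\qquad\Omega=\{0\le\xi\le1,\ |t|\le\sigma\xi\},$$

where $\sigma=1$ for $p\le2$ and $\sigma=8J^4\sqrt\theta\le1$ for $p>2$.

Let $f=\sum c_{ij}\xi^it^j$ have degree at most $J$ and satisfy $|f|\le1$ on $\Omega$. Apply the Markov inequality repeatedly to $f(\xi,\sigma\xi z)$ on $[0,1]\times[-1,1]$. This gives $|c_{ij}|\sigma^j\le(2J^2)^{i+2j}$. Only even $j\ge2$ contribute to the difference of the integrals, so

$$\Big|\int f\,d(\mu_1-\mu_0)\Big|\le\sum_{i\ge0}(2J^2\theta)^i\sum_{j\ge2}\Big(\frac{4J^4\theta}\sigma\Big)^j\le\frac{64J^8\theta^2}{\sigma^2}=:\kappa\le\theta.$$

Under the first prior, $P=Q$ in every cell whose parameter was not drawn from $\omega_0$. In each remaining cell, monotone transport in the first coordinate moves points by at most $\sigma h$. For $p>2$ this gives $D\le\sigma h$. For $p\le2$, each cell has mass at most $1/B$, so $\mathbb ED^p\le R\kappa h^p$. In both cases $D\preceq hR^{-1/q}$ with probability $1-o(1)$.

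Under the second prior, $\mathbb E\xi\le2\theta$. The cells with parameter $(\theta,\pm\theta)$ have expected total mass at least

$$(R-1)(1-\theta)\,\theta\,(1-2\theta)^R\gtrsim1.$$

The blocks are independent and each contributes at most $1/B$, so this mass is $\gtrsim1$ with probability $1-o(1)$. In each such cell $P$ vanishes on one half. A fixed fraction of the cell's $Q$-mass is then at distance at least $h/8$ from the support of $P$. Hence $D\gtrsim h$.

Choose $R$ of order $\ell^{C_5}(G/a)^{dq/(d+q)}$, with $C_5$ large. Since $h$ has order $GR^{-1/d}$, we get $D\le a$ under the first prior and $D\succeq(a^q/m)^{1/(d+q)}$ under the second.

**The terms of $\rho_0$.** These are the standard lower bounds for equality testing [7, 15, 18], included for completeness. In each case the first prior has $P=Q$.

*(i)* Let $Q$ be uniform on two points at distance 1. Under the second prior, give them $P$-masses $\frac12\pm(\ell\sqrt n)^{-1}$. The sample laws are at distance $O(1/\ell)$, and $D=(\ell\sqrt n)^{-1/p}$.

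*(ii)* Let $Q$ be uniform on a cubic grid with an even number $K$ of points, of order $\ell n^2$. Under the second prior, let $P$ be uniform on a random half of the grid. Then $D\gtrsim K^{-1/d}$. Under either prior the target observations are distinct with probability $1-o(1)$. Given this, they are uniform among distinct tuples.

*(iii)* Let $m\le n^2$, and take a cubic grid whose size $K$ has order $\ell n\sqrt m$. Then $m/K=o(1)$. Give the points independent pairs of weights $(x,y)$. With probability $m/K$, set $x=y=1/m$. Otherwise set $y=1/K$, with $x=1/K$ under the first prior and $x$ uniform on $\{0,2/K\}$ under the second. Normalize the weights to get $P$ and $Q$.

Both total weights tend to 2 in probability. Under the second prior, a fixed fraction of $Q$ lies on points with $x=0$, so $D\gtrsim K^{-1/d}$ with probability $1-o(1)$.

Independent Poisson counts with means $nx$ and $my$ supply the required samples with probability $1-o(1)$. It is therefore enough to compare these counts. Put $\lambda=n/K$ and $\lambda'=m/K$. At one grid point, their laws satisfy

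$$\pi_1-\pi_0=(1-\lambda')\big(\tfrac12\delta_0+\tfrac12\mathrm{Poi}(2\lambda)-\mathrm{Poi}(\lambda)\big)\otimes\mathrm{Poi}(\lambda').$$

For counts $(i,j)$ with $i\le1$, the bracket is $O(\lambda^2)$. Since $\pi_0\ge(1-\lambda')\mathrm{Poi}(\lambda)\otimes\mathrm{Poi}(\lambda')$, these counts contribute $O(\lambda^3)$ to $\chi^2(\pi_1\|\pi_0)$. For $i\ge2$,

$$|\pi_1-\pi_0|(i,j)\le\frac{(2\lambda)^i\lambda'^j}{i!\,j!},\qquad\pi_0(i,j)\ge\frac{\lambda'e^{-2}(n/m)^i}{i!\,j!}.$$

Summation gives

$$\chi^2(\pi_1\|\pi_0)\lesssim\lambda^3+\frac{(\lambda^2m/n)^2}{\lambda'}\lesssim\frac{n^2m}{K^3}.$$

The product laws over all $K$ points thus have $\chi^2$-divergence $O(\ell^{-2})$. This covers the last term and proves Proposition 2. ∎

## 4. Discussion of results

The estimate used in [1] certifies analogy at a radius of order $a+n^{-1/d}$. The radius $\Psi(a)$ is polynomially smaller whenever $a$ is polynomially smaller than $n^{-1/d}$. For equal sample sizes it simplifies to

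$$\Psi(a)=\max\big\{n^{-3/(2d)},\ a,\ (a^q/n)^{1/(d+q)}\big\}.$$

The exponent of $a$ stops changing with $p$ at $p=2$.

For $p=1$ one can compare this with discretization. A grid of side $r$ has $r^{-d}$ cells and requires a total variation tolerance of about $a/r$. Up to logarithms, the tester of [10] then needs at least $ar^{-d-1}$ observations, even if the reference is known. This leads to the term $(a/n)^{1/(d+1)}$, which agrees with our result for $m=n$. For a known reference, the theorem replaces it by the smaller term $(an^{1/d-1})^{1/d}$. The gain comes from Lemma 2.

**Table 1.** Certifiable radius, up to logarithms, for $p=1$, $d=4$, $a=1/n$ and a known reference.

| Method | Radius |
|---|---|
| Empirical distance, as in [1] | $n^{-1/4}$ |
| Discretization followed by [10] | $n^{-2/5}$ |
| The present theorem, which is optimal | $n^{-7/16}$ |

For $d\le2p$, inequality (8) gives an empirical error $\preceq n^{-1/(2p)}$. Construction (i) then shows that the optimal radius is $\max(a,n^{-1/(2p)})$ up to logarithms. The case $p=1$ is therefore settled in every dimension, up to logarithms.

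Several limitations remain. For $p>1$, the dimensions $2p<d<p(p+2)$ are not covered. The powers of $\log n$ have not been optimized, and the constants grow with $d$. The lower bound is a worst case over pairs of domains, so a particular reference may allow a smaller radius. Finally, the bound $\gamma$ in (C1) is a hypothesis on the program and is not estimated from the data.

## 5. Conclusion

All three triples of the analogy theorem can be given preconditions that are computed from samples. They hold simultaneously for all stable programs and remain usable below the error of the empirical Wasserstein distance. For $d\ge p(p+2)$, formula (1) gives the radius that is necessary and sufficient for this, up to logarithmic factors.

## References

1. N. Nikitin. The analogy theorem in Hoare logic. arXiv:2510.03685, 2025.
2. C. A. R. Hoare. An axiomatic basis for computer programming. *Comm. ACM* 12, 1969.
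3. N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.
4. J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513.
5. T. Manole, J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181.
6. K. Kato, B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.
7. K. Do Ba, H. L. Nguyen, H. N. Nguyen, R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.* 48, 2011.
8. S. Deng, W. Li, X. Wu. Wasserstein identity testing. arXiv:1710.10457.
9. B. Lee, I. Kim, C. Park. Minimax Wasserstein testing under differential privacy. arXiv:2610.14432.
10. C. L. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. arXiv:2106.13414.
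11. C. Daskalakis, G. Kamath, J. Wright. Which distribution distances are sublinearly testable? arXiv:1708.00002.
12. L. Kania, T. Manole, L. Wasserman, S. Balakrishnan. Testing imprecise hypotheses. Preprint, 2025.
13. G. Luise, G. Savaré. Contraction and regularizing properties of heat flows in metric measure spaces. *Discrete Contin. Dyn. Syst. Ser. S* 14, 2021.
14. I. Diakonikolas, D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
15. B. Bhattacharya, G. Valiant. Testing closeness with unequal sized samples. *NeurIPS*, 2015.
16. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
17. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
18. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 2008.
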